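\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Propensity Scores in Matrix Completion: \\ A Short Proof of the Low Nuclear Norm Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the entries of a matrix are revealed with unequal probabilities, the error of a completion on the revealed entries can misrepresent its error on the whole matrix. Ma and Chen [2019] showed that, under a low nuclear norm assumption, these probabilities can be learned from the pattern of missing entries alone, accurately enough to correct the bias. Their proof combines Pinsker's inequality, symmetrization, the contraction principle, and Seginer's theorem on norms of random matrices. We give an elementary proof, about a page long, that uses none of these. The first-order optimality condition bounds the estimation error by the spectral norm of the centered missingness mask, and testing the mask against one pair of random vectors bounds that norm. The only concentration result used is Hoeffding's inequality for scalar sums. We recover the whole theorem, with a constant smaller by a factor of $2e$ and with an exponentially small failure probability for the estimate of the probabilities.
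\end{abstract}

\section{Introduction}

Which entries of a data matrix get recorded is seldom a matter of uniform chance. Listeners rate the songs that they chose to play, and survey respondents skip the questions that they find awkward. In such settings the entries are said to be missing not at random (MNAR). A common remedy is to divide the loss at each revealed entry by the probability that the entry is revealed, called its \emph{propensity score} \citep{schnabel2016}. This requires an estimate of the $m\times n$ matrix $P$ of propensity scores.

\citet{ma2019} obtain an estimate $\widehat P$ by applying the 1-bit matrix completion algorithm of \citet{davenport2014} to the binary mask $M$ of revealed entries; \citet{mao2021} study a closely related estimator. The main theorem of Ma and Chen bounds both the error of $\widehat P$ and the error of the reweighted loss. Its proof, adapted from Davenport et al., uses Pinsker's inequality to reduce the problem to a uniform deviation bound for the log likelihood. A moment of order $\log(m+n)$ of this deviation is then controlled by symmetrization, the contraction principle, and a theorem of \citet{seginer2000}. Later work on tensors \citep{yang2021} quotes the resulting bound, and we know of no other proof of the theorem.

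In this paper, we give a direct proof. Write $A$ and $\widehat A$ for the entrywise logits of $P$ and $\widehat P$. The analysis of the estimator consists of the deterministic chain
\[
4\|\widehat P-P\|_F^2
\le\langle \widehat P-P,\widehat A-A\rangle
\le\langle M-P,\widehat A-A\rangle
\le\|M-P\|_2\,\|\widehat A-A\|_*.
\]
The algorithm itself constrains the nuclear norm on the right. We bound the spectral norm from scratch, using the fact that the cap $\{x:\|x\|\le1,\ x_1\ge1/2\}$ contains a ball of radius $1/4$.

Both steps build on known ideas. Reducing a likelihood analysis to the spectral norm of a gradient is standard; \citet{lafond2015} does so for penalized estimators in exponential families. His Frobenius norm bounds pass through strong convexity and the matrix Bernstein inequality. In the logistic model, these cost a factor exponential in the size of the logits and a factor logarithmic in the dimension, neither of which Ma and Chen's bound on $\widehat P$ allows. We need only an \emph{upper} bound on the slope of the link, used as in the analysis of GLM-tron \citep{kakade2011}; see also the variational inequality approach of \citet{juditsky2019}. The spectral norm estimate is classical. Its usual proof constructs nets, bounds their size, compares the norm with its maximum over the nets, and takes a union bound \citep[Section~4.4]{vershynin2018}. We borrow the alternative of a random test vector and a spherical cap from Spielman's lecture notes on random graphs \citep{spielman}, and the use of small balls inside a larger ball from \citet{zhivotovskiy2024}. Together they reduce the geometry to a single inclusion. \citet{liu2025} give a related argument that averages moment generating functions over spheres.

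This paper contributes the following:
\begin{itemize}[leftmargin=1.5em]
\item We prove Theorem~1 of \citet{ma2019} in full, without information inequalities, empirical process theory, nets, or any cited result on random matrices (Appendix~\ref{sec:proof}).
\item The proof improves their constant $4e$ to $2$, improves their failure probability $C/(m+n)$ to $e^{-(m+n)/2}$, and applies to all $m$ and $n$.
\end{itemize}

\section{Model and Algorithm}

\textbf{Model.}
We keep the setting and notation of \citet{ma2019}. The complete data matrix $X^*\in\mathbb R^{m\times n}$ is a sum of signal and noise; we condition on it and treat it as fixed. The mask $M\in\{0,1\}^{m\times n}$ has independent entries with $\mathbb P(M_{u,i}=1)=P_{u,i}$, and $X^*_{u,i}$ is revealed exactly when $M_{u,i}=1$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$, and $\|\cdot\|_{\max}$ are the Frobenius, spectral, nuclear, and entrywise maximum norms. For vectors, $\|\cdot\|$ is the Euclidean norm. Scalar functions act on matrices entrywise.

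\medskip\noindent
\textbf{Inverse propensity scoring.}
The mean squared error (MSE) of a candidate completion $\widehat S$, and its inverse propensity scoring (IPS) estimate based on $\widehat P$, are
\begin{align*}
L_{\text{full MSE}}(\widehat S)&:=\frac1{mn}\sum_{u,i}(\widehat S_{u,i}-X^*_{u,i})^2,\\
L_{\text{IPS-MSE}}(\widehat S|\widehat P)&:=\frac1{mn}\sum_{u,i}\frac{M_{u,i}}{\widehat P_{u,i}}(\widehat S_{u,i}-X^*_{u,i})^2.
\end{align*}
The second quantity involves only revealed entries.

\medskip\noindent
\textbf{Estimating the propensity scores.}
Let $\sigma(x)=1/(1+e^{-x})$. Given parameters $\tau,\gamma>0$, define the compact convex set
\[
\mathcal F_{\tau,\gamma}:=\big\{\Gamma\in\mathbb R^{m\times n}:\|\Gamma\|_*\le\tau\sqrt{mn},\ \|\Gamma\|_{\max}\le\gamma\big\}.
\]
The algorithm \textsc{1bitMC} has two steps:
\begin{enumerate}[leftmargin=2em]
\item Find a maximizer $\widehat A$ over $\mathcal F_{\tau,\gamma}$ of the log likelihood
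\[
L_M(\Gamma):=\sum_{u,i}\big[M_{u,i}\log\sigma(\Gamma_{u,i})+(1-M_{u,i})\log(1-\sigma(\Gamma_{u,i}))\big].
\]
\item Output $\widehat P:=\sigma(\widehat A)$.
\end{enumerate}

\section{Theoretical Guarantee}

Write $P=\sigma(A)$. The assumptions are those of \citet{ma2019}: for some $\theta,\alpha,\phi\in(0,\infty)$,
\begin{itemize}[leftmargin=2.5em]
\item[\textbf{A1.}] $\|A\|_*\le\theta\sqrt{mn}$;
\item[\textbf{A2.}] $\|A\|_{\max}\le\alpha$;
\item[\textbf{A3.}] $\|X^*\|_{\max}\le\phi$.
\end{itemize}
We establish their theorem in the following sharper form. Appendix~\ref{sec:proof} contains the entire proof.

\begin{thm}\label{thm:main}
Assume A1--A3, and let $\widehat P$ be the output of \textsc{1bitMC} with $\tau\ge\theta$ and $\gamma\ge\alpha$. Fix $\delta\in(0,1)$, $\psi\ge\phi$, and $\widehat S\in\mathbb R^{m\times n}$ with $\|\widehat S\|_{\max}\le\psi$. For all $m,n\ge1$, with probability at least $1-e^{-(m+n)/2}-\delta$ over the mask, both of the following hold:
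\begin{align}
\frac1{mn}\|\widehat P-P\|_F^2
&\le2\tau\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big),\label{eq:main1}\\
|L_{\text{\rm IPS-MSE}}(\widehat S|\widehat P)-L_{\text{\rm full MSE}}(\widehat S)|
&\le\frac{4\psi^2\sqrt{2\tau}}{\sigma(-\gamma)\sigma(-\alpha)}\Big(\frac1{m^{1/4}}+\frac1{n^{1/4}}\Big)
+\frac{4\psi^2}{\sigma(-\alpha)}\sqrt{\frac{\log(2/\delta)}{2mn}}.\label{eq:main2}
\end{align}
\end{thm}

Theorem~1 of \citet{ma2019} has $4e\tau$ in place of $2\tau$ in both bounds, has $C/(m+n)$ in place of $e^{-(m+n)/2}$, and requires $m+n\ge C$, where $C$ is a universal constant. Since $e^{-s/2}\le1/s$ for all $s>0$, it follows from Theorem~\ref{thm:main} with $C=1$. As in their proof, $\widehat S$ is arbitrary but does not depend on the mask.

We use nothing about the squared errors except that they lie in $[0,4\psi^2]$. The version for mean absolute error therefore follows on replacing $4\psi^2$ by $2\psi$. Ma and Chen's supplement also extends their theorem to link functions other than the logistic one. We recover that extension in Appendix~\ref{sec:links}, which plays no role in the proof of Theorem~\ref{thm:main}.

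\section{Conclusions}

The guarantee for \textsc{1bitMC} follows from first-order optimality and Hoeffding's inequality. Two features of the problem make this possible. The mask is fully observed, so there is no need to pass from sampled entries to unsampled ones. Moreover, for the logistic link, the random part of the log likelihood is the linear function $\Gamma\mapsto\langle M-P,\Gamma\rangle$, which a single spectral norm controls.

For other links the random part is nonlinear, and our argument in Appendix~\ref{sec:links} still uses the contraction principle. We do not know how to avoid it there. We have also not revisited the modified algorithm that Ma and Chen propose for propensity scores equal to 1.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $Z:=M-P$. For a fixed matrix $B$, the variables $Z_{u,i}B_{u,i}$ are independent and centered, and they lie in intervals of length $|B_{u,i}|$. Hoeffding's inequality \citep[Theorem~2]{hoeffding1963} thus reads
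\begin{equation}\label{eq:hoeffding}
\mathbb P(\langle Z,B\rangle\ge t)\le e^{-2t^2}
\qquad\text{whenever }\|B\|_F\le1\text{ and }t>0.
\end{equation}

\noindent\textbf{Error of the propensity scores.}
Since $\sigma'=\sigma(1-\sigma)$, we have $\nabla L_M(\Gamma)=M-\sigma(\Gamma)$. By A1 and A2, the convex set $\mathcal F_{\tau,\gamma}$ contains $A$. The derivative of $L_M$ at the maximizer $\widehat A$ in the direction $A-\widehat A$ is therefore nonpositive, that is,
\begin{equation}\label{eq:optimality}
\langle M-\widehat P,\widehat A-A\rangle\ge0.
\end{equation}
Since $0\le\sigma'\le1/4$, we also have $4(\sigma(a)-\sigma(b))^2\le(\sigma(a)-\sigma(b))(a-b)$ for all real $a,b$. We apply this entrywise, then \eqref{eq:optimality}, and then the duality of the spectral and nuclear norms:
\begin{equation}\label{eq:chain}
4\|\widehat P-P\|_F^2
\le\langle\widehat P-P,\widehat A-A\rangle
\le\langle Z,\widehat A-A\rangle
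\le\|Z\|_2\|\widehat A-A\|_*
\le2\tau\sqrt{mn}\,\|Z\|_2.
\end{equation}
The remaining norm is handled by a lemma, which we prove at the end of this section.

\begin{lem}\label{lem:norm}
For any $P\in[0,1]^{m\times n}$ and $t>0$, we have $\mathbb P(\|Z\|_2\ge4t)\le4^{m+n}e^{-2t^2}$.
\end{lem}

Take $t=\sqrt{m+n}$. Since $4<e^{3/2}$, we get $\|Z\|_2<4\sqrt{m+n}$ except with probability at most $e^{-(m+n)/2}$. In that case \eqref{eq:chain} gives $\frac1{mn}\|\widehat P-P\|_F^2\le2\tau\sqrt{1/m+1/n}$, which implies \eqref{eq:main1}.

\medskip\noindent\textbf{Error of the reweighted loss.}
Here we follow \citet{ma2019}. Put $B_{u,i}:=(\widehat S_{u,i}-X^*_{u,i})^2/P_{u,i}$. By A2 and A3, these numbers lie in $[0,\beta]$, where $\beta:=4\psi^2/\sigma(-\alpha)$. We have the identity
\[
L_{\text{IPS-MSE}}(\widehat S|\widehat P)-L_{\text{full MSE}}(\widehat S)
=\frac1{mn}\sum_{u,i}\frac{M_{u,i}B_{u,i}}{\widehat P_{u,i}}(P_{u,i}-\widehat P_{u,i})+\frac{\langle Z,B\rangle}{mn}.
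\]
Because $\widehat P_{u,i}\ge\sigma(-\gamma)$, Cauchy--Schwarz and \eqref{eq:main1} bound the first term in absolute value by
\[
\frac{\beta}{\sigma(-\gamma)}\cdot\frac{\|\widehat P-P\|_F}{\sqrt{mn}}
\le\frac{\beta\sqrt{2\tau}}{\sigma(-\gamma)}\Big(\frac1{m^{1/4}}+\frac1{n^{1/4}}\Big).
\]
By \eqref{eq:hoeffding} applied to $\pm B/(\beta\sqrt{mn})$, the second term has absolute value at most $\beta\sqrt{\log(2/\delta)/(2mn)}$ except with probability at most $\delta$. This gives \eqref{eq:main2}, and adding the two failure probabilities proves the theorem.\qed

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
If $x$ is uniform in the unit ball of $\mathbb R^d$ and $v$ is a unit vector, then
\begin{equation}\label{eq:cap}
\mathbb P(x^\top v\ge1/2)\ge4^{-d},
\end{equation}
because the ball of radius $1/4$ centered at $3v/4$ lies both in the unit ball and in this half-space.

Draw $x$ and $y$ uniformly from the unit balls of $\mathbb R^m$ and $\mathbb R^n$, independently of each other and of $Z$. Fix a value of $Z$ with $\|Z\|_2\ge4t$, and let $v$ be a top right singular vector of $Z$. By \eqref{eq:cap}, with probability at least $4^{-n}$ over $y$, we have $\|Zy\|\ge\|Z\|_2\,y^\top v\ge2t$. For each such $y$, by \eqref{eq:cap} with the unit vector $Zy/\|Zy\|$, with probability at least $4^{-m}$ over $x$, we have $x^\top Zy\ge\|Zy\|/2\ge t$. Averaging over $Z$,
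\[
4^{-(m+n)}\,\mathbb P(\|Z\|_2\ge4t)\le\mathbb P(x^\top Zy\ge t)\le e^{-2t^2},
\]
where the last step is \eqref{eq:hoeffding} for the matrix $xy^\top$, conditionally on $x$ and $y$.
\end{proof}

\section{Extending the Guarantee to Other Link Functions}
\label{sec:links}

Theorem~2 of \citet{ma2019} lets the model and the algorithm use a more general link $\sigma$. Suppose that $\sigma$ is differentiable and nondecreasing, that it maps $[-\gamma,\gamma]$ into $(0,1)$, and that
\[
L_\gamma:=\sup_{|x|\le\gamma}\frac{|\sigma'(x)|}{\sigma(x)(1-\sigma(x))}<\infty.
\]
Monotonicity is needed only for the bounds $\widehat P_{u,i}\ge\sigma(-\gamma)$ and $P_{u,i}\ge\sigma(-\alpha)$, which their proof also uses. Their result has $4eL_\gamma\tau$ in place of our $2\tau$. Since $10<4e$, it follows from the next theorem.

\begin{thm}\label{thm:links}
For such a link, Theorem~\ref{thm:main} holds with $2\tau$ replaced by $10L_\gamma\tau$ in \eqref{eq:main1} and \eqref{eq:main2}.
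\end{thm}

The argument follows the outline of \citet{davenport2014}, with Lemma~\ref{lem:norm} in place of Seginer's theorem. We use the contraction principle \citep[Theorem~11.6]{boucheron2013} in this form. Let $T\subset\mathbb R^k$ be a bounded set containing $0$, let $\xi_1,\dots,\xi_k$ be independent uniform signs, let $g_j:\mathbb R\to\mathbb R$ be 1-Lipschitz with $g_j(0)=0$, and let $\Psi$ be convex and nondecreasing on $[0,\infty)$. Then
\begin{equation}\label{eq:contraction}
\mathbb E\,\Psi\Big(\sup_{s\in T}\sum_j\xi_jg_j(s_j)\Big)\le\mathbb E\,\Psi\Big(\sup_{s\in T}\sum_j\xi_js_j\Big).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:links}}

We may assume that $L_\gamma>0$, since otherwise $\widehat P=P$. The function $f:=\log\frac{\sigma}{1-\sigma}$ is $L_\gamma$-Lipschitz on $[-\gamma,\gamma]$; extend it continuously to $\mathbb R$ by constants. Put $N:=m+n$, $R:=2\tau\sqrt{mn}$, and
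\[
V(Y):=\frac1{L_\gamma R}\sup_{\Gamma\in\mathcal F_{\tau,\gamma}}\langle Y,f(\Gamma)-f(A)\rangle,
\]
which is a nonnegative convex function of $Y\in\mathbb R^{m\times n}$. Let $D(p\|q)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $p$ and $q$. Substituting $M=P+Z$ in the log likelihood and using Pinsker's inequality $D(p\|q)\ge2(p-q)^2$, we get
\begin{align}
0\le L_M(\widehat A)-L_M(A)
&=\langle Z,f(\widehat A)-f(A)\rangle-\sum_{u,i}D(P_{u,i}\|\widehat P_{u,i})\nonumber\\
&\le L_\gamma R\,V(Z)-2\|\widehat P-P\|_F^2.\label{eq:basic}
\end{align}

Given $Z$, draw independent signs $\Xi_{u,i}\in\{\pm1\}$ with means $Z_{u,i}$. Unconditionally, these signs are independent and uniform. With $\Psi(s):=\max\{s-8\sqrt N,0\}$, we have
\[
\mathbb E\,\Psi(V(Z))\le\mathbb E\,\Psi(V(\Xi))\le\mathbb E\,\Psi(\|\Xi\|_2)
\le8\int_{\sqrt N}^\infty4^Ne^{-2t^2}\,dt\le\frac{2e^{-N/2}}{\sqrt N}.
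\]
The first step is Jensen's inequality. The second is \eqref{eq:contraction} for the set $T=(\mathcal F_{\tau,\gamma}-A)/R$, which lies in the nuclear norm unit ball, and the functions $g_{u,i}(s)=[f(A_{u,i}+Rs)-f(A_{u,i})]/(L_\gamma R)$. The third integrates Lemma~\ref{lem:norm} for $\Xi/2$, a centered mask with all probabilities equal to $1/2$. The last inserts the factor $t/\sqrt N\ge1$ in the integral and uses $4<e^{3/2}$.

Markov's inequality now gives $\mathbb P(V(Z)\ge10\sqrt N)\le e^{-N/2}/N\le e^{-N/2}$. Outside this event, \eqref{eq:basic} yields
\[
\frac1{mn}\|\widehat P-P\|_F^2\le10L_\gamma\tau\sqrt{\frac1m+\frac1n}\le10L_\gamma\tau\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big).
\]
The bound on the reweighted loss follows exactly as in Appendix~\ref{sec:proof}.\qed

\end{document}
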